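\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}

\title{DJAM without convexity: uniformly random edges replace diagonal dominance by a sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In DJAM, the asynchronous Jacobi method of Almeida and Xavier, each agent best responds to stale copies of its neighbors' models, and one random edge refreshes its two copies per round. The original convergence proof needs strongly convex losses, and it uses the randomness only to ensure that no edge is abandoned. We ask what else the randomness buys. We prove that uniformly random edges replace diagonal dominance, a bound on the sum of an agent's couplings, by a bound on the sum of their squares. Under that bound, unmodified DJAM finds stationary points of nonconvex, nonsmooth problems at rate $O(1/t)$, with no step size. On a $d$-regular network with unit weights, the losses may have curvature as low as $-(d-\sqrt d-1/2)$, whereas below $-d$ the update need not exist. For signed weights the bound is sharp up to a constant. For nonnegative weights, local convergence only needs each single coupling to be small. Uniformity matters: if a random agent calls a random neighbor, DJAM can diverge in expectation however small the sum of squares is.
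\end{abstract}

%--------------------------------------%
\section{Learning personal models with nonconvex losses}

Let $n$ agents be the nodes of an undirected, connected network with $N$ edges. Agent $i$ has a model $\theta_i\in\R^p$ and a loss $f_i$, and the agents jointly minimize
\begin{equation}\label{prob}
F(\theta)=\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\sum_{i=1}^n f_i(\theta_i).
\end{equation}
The matrix $W$ is symmetric and is nonzero exactly on the edges. The main case is $W_{ij}\ge0$. We also allow negative weights, which arise from general Gaussian priors.

Each $f_i:\R^p\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $F^*:=\inf F$ is finite. With $w_i:=\sum_jW_{ij}$, we assume throughout that there are real numbers $m_i$ such that
\begin{equation}\label{assump}
f_i-\tfrac{m_i}{2}\|\cdot\|^2\ \text{ is convex},\qquad \kappa_i:=m_i+w_i>0 .
\end{equation}
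Thus $F$ is strongly convex in each single $\theta_i$, and best responses are well defined. Since $m_i$ may be negative, neither $f_i$ nor $F$ need be convex. We measure the couplings by
\[
J_{ij}:=\frac{W_{ij}}{\sqrt{\kappa_i\kappa_j}},\qquad
v:=\max_i\sum_jJ_{ij}^2,\qquad \delta:=\max_{i,j}|J_{ij}| .
\]

\vspace*{2ex}
\noindent\textbf{Closest related works.}
Almeida and Xavier~\cite{djam} proposed DJAM for problem~\eqref{prob}, extending a method for quadratic losses from~\cite{mpa}. They proved convergence with probability one for nonnegative weights and smooth losses with $m_i>0$. Their proof contracts the largest error by the factor $\max_iw_i/\kappa_i$, so it is a diagonal dominance argument, and it works for every sequence in which all edges recur. The same type of condition is used for delayed best responses in games~\cite{lsps}. Its sharp form for general asynchronous linear iterations is that the matrix $(|J_{ij}|)$ have spectral radius below one~\cite{cm}. That condition forces $F$ to be strongly convex.

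The results we know that go beyond it remove the staleness, damp the update, or keep convexity. Undamped best responses converge in nonconvex potential games when there are no delays~\cite{ls}. With delays, the nonconvex methods of~\cite{cfsk,shy} use step sizes that shrink with the delay. The bound in~\cite{cfsk}, which treats problems on graphs, is inversely proportional to the square of the maximum degree times the maximum delay. The step sizes of~\cite{wlmj} do not depend on delays, but the losses are convex.

For positive definite linear systems, the recent bound of Carson and Ma~\cite{carson} allows a unit step when the delay, divided by $n$ and multiplied by $\max_i\sum_j|J_{ij}|$, is small. A copy in DJAM is typically $N\ge n-1$ rounds old, and at such delays this is again diagonal dominance. A sum of squared entries appears in a bound of Avron, Druinsky and Gupta~\cite{adg}, but there it is multiplied by the squared delay and the step is damped.

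\vspace*{2ex}
\noindent\textbf{Contributions.}
We ask whether choosing the edges at random lets DJAM solve problems that are out of reach of diagonal dominance. It does, provided that the choice is uniform.

Our main result, Theorem~\ref{thm:main}, assumes that
\begin{equation}\label{cond}
\eta:=1-v-\delta+\tfrac12\delta^2>0 .
\end{equation}
This holds if $v\le1/2$, and also if $v+\delta\le1$. The theorem shows that all cluster points of DJAM are stationary with probability one, and that the mean squared subgradient, averaged over $t$ rounds, is $O(1/t)$. It also gives a linear rate under a Polyak--\L{}ojasiewicz inequality. The algorithm is unchanged and does not use the numbers $m_i$.

For example, take unit weights on a $d$-regular network. If all $\kappa_i\ge\kappa\ge1$, then $\eta\ge((\kappa-\frac12)^2+\frac14-d)/\kappa^2$. Hence \eqref{cond} holds when
\begin{equation}\label{regular}
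m_i\ \ge\ -\big(d-\sqrt d-\tfrac12\big)\qquad\text{for all }i .
\end{equation}
The result of~\cite{djam} needs $m_i>0$, and assumption~\eqref{assump} reads $m_i>-d$. So \eqref{regular} covers all but a fraction $O(1/\sqrt d)$ of the admissible negative curvatures.

Three more theorems show the role of each hypothesis.
\begin{itemize}
\item The sum of squares is the right quantity for signed weights. If $\sum_jJ_{ij}^2\ge2+5\delta$ for all $i$, then DJAM fails in mean square on every strongly convex problem with isotropic quadratic losses (Theorem~\ref{thm:lower}).
\item Uniform sampling cannot be dropped. If a uniformly random agent calls a uniformly random neighbor, a rule allowed in~\cite{djam}, DJAM can diverge in expectation with nonnegative weights and arbitrarily small $v$ (Theorem~\ref{thm:nonuniform}).
\item For nonnegative weights and uniform edges, every smooth nondegenerate local minimizer is attracting once $\delta<1/12$, however large $v$ is (Theorem~\ref{thm:local}).
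\end{itemize}
We do not determine the best constant in \eqref{cond}. We also leave open whether a bound on $\delta$ alone gives global convergence for nonnegative weights.

\vspace*{2ex}
\noindent\textbf{Other related work.}
Our proof builds on three known ideas. Asynchronous methods are often analyzed through an auxiliary sequence that is never computed~\cite{mania}. Memoryless staleness acts on the mean as an exponential filter~\cite{momentum}; see~\cite{gw} for another use of random delays in a convex parameter-server problem. Finally, symmetric networks with first-order filters decrease an energy, as in Hopfield's model~\cite{hopfield}. Our task is to control the fluctuations around the filtered dynamics, which feed back through nonlinear best responses.

%--------------------------------------%
\section{DJAM and its running average}\label{sec:djam}

Agent $i$ stores a copy $\Theta_i^j$ of the model of each neighbor $j$. Its own model at round $t$ is
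\[
\theta_i(t)=\arg\min_{\theta_i}\ \frac12\sum_jW_{ij}\|\theta_i-\Theta_i^j(t)\|^2+f_i(\theta_i).
\]
When edge $\{i,j\}$ is chosen, DJAM sets $\Theta_i^j(t+1)=\theta_j(t)$ and $\Theta_j^i(t+1)=\theta_i(t)$, and keeps the other copies. Except in Theorem~\ref{thm:nonuniform}, the edges are chosen independently and uniformly. We say that DJAM \emph{starts at} $\theta^0$ if $F(\theta^0)<\infty$ and $\Theta_i^j(0)=\theta_j^0$ for all neighbors $i,j$.

The function $F$ is convex up to a quadratic, so its subdifferential $\partial F$ has the usual meaning. A point $\theta$ is \emph{stationary} if $0\in\partial F(\theta)$. By \eqref{assump}, this means that no agent can lower $F$ on its own. The optimality condition for $\theta_i(t)$ shows that
\[
G_i(t):=\sum_jW_{ij}\big(\Theta_i^j(t)-\theta_j(t)\big)
\]
defines a vector $G(t)\in\partial F(\theta(t))$. We measure subgradients by $\|G\|_*^2:=\sum_i\|G_i\|^2/\kappa_i$.

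\vspace*{2ex}
\noindent\textbf{Normalization.}
Put $x_i=\sqrt{\kappa_i}\,\theta_i$ and $z_{ij}=\sqrt{\kappa_j}\,\Theta_i^j$. Let $n\times n$ matrices act blockwise on $(\R^p)^n$, and write $M=I-J$. In these variables
\[
F(x)=\psi(x)+\tfrac12\ip{x}{Mx},\qquad \psi(x)=\sum_i\psi_i(x_i),
\]
where $\psi_i(x_i)=f_i(\theta_i)-\frac{m_i}2\|\theta_i\|^2$ is convex. The current models are
\[
x_i=\prox_{\psi_i}(h_i),\qquad h_i:=\sum_jJ_{ij}z_{ij}.
\]
Hence $g:=h-x\in\partial\psi(x)$ and $s:=h-Jx\in\partial F(x)$, and $\|s\|=\|G\|_*$.

Let $r_{ij}:=x_j-z_{ij}$. For an array $r$ indexed by ordered pairs of neighbors, $r^e$ denotes the array that keeps the two entries of edge $e$ and is zero elsewhere. Choosing $e$ replaces $z$ by $z+r^e$.

\vspace*{2ex}
\noindent\textbf{Continuous time.}
Give the edges independent Poisson clocks of rate one, and perform a round at each ring. We use $\tau$ for this time and $t$ for rounds. The number of rings by time $\tau$ is Poisson with mean $N\tau$, and it is independent of the sequence of edges. So, for any function $\phi\ge0$ of the copies and any $0\le\gamma<N$,
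\begin{equation}\label{transfer}
\E\int_0^\infty e^{\gamma\tau}\phi\,d\tau=\frac1N\sum_{t\ge0}\Big(1-\frac\gamma N\Big)^{-t-1}\E\,\phi(z(t)).
\end{equation}
For a process $a$ we write $\tn{a}^2:=\E\int_0^\infty\|a\|^2d\tau$.

\vspace*{2ex}
\noindent\textbf{The running average.}
For the analysis only, define $y$ by $dy/d\tau=x-y$. When DJAM starts at a point, we start $y$ at the same point. Put
\[
u:=x-y,\qquad q_{ij}:=z_{ij}-y_j,\qquad \nu_i:=\sum_jJ_{ij}q_{ij}.
\]
Then
\begin{equation}\label{relations}
r_{ij}=u_j-q_{ij},\qquad h=Jy+\nu,\qquad s=\nu-Ju .
\end{equation}
If $\nu$ were zero, $y$ would move toward its own best response and $F(y)$ would decrease. The perturbation $\nu_i$ collects errors made by independent clocks, which is why the squares of the couplings appear.

Let $\gen$ be the generator: the derivative between rings plus the sum, over all edges, of the change that a ring would cause. Each ring multiplies $1+\|z\|$ by at most a constant, and $|\psi_j(x_j)|$ is at most a constant times $1+\|z\|^2$. Poisson variables have all exponential moments, so Dynkin's formula applies on bounded intervals to every function used below.

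\begin{lemma}\label{lem:gen}
We have $\gen q=-q$. For every quadratic form $Z$,
\[
\gen Z(q)=-2Z(q)+\sum_eZ(r^e).
\]
\end{lemma}
\begin{proof}
Between rings, $q_{ij}$ has derivative $-u_j$, and a ring of $e$ adds $r^e$ to $q$. So $\gen q_{ij}=r_{ij}-u_j=-q_{ij}$. Expanding $Z(q+r^e)-Z(q)$ gives the second formula.
\end{proof}

%--------------------------------------%
\section{Proof of convergence for nonconvex losses}\label{sec:main}

Let $\alpha_{ij}:=J_{ij}^2/(2v)$ and $A_j:=\sum_i\alpha_{ij}\le1/2$. Besides $\nu$, we use two linear functions of $q$,
\[
o_j:=\sum_i\alpha_{ij}q_{ij},\qquad b:=\nu-Jo,
\]
and three quadratic forms,
\[
S(q):=\sum_{i,j}\alpha_{ij}\|q_{ij}\|^2,\qquad
Q(q):=\tfrac12\|b\|^2-\ip{\nu}{o},\qquad D(q):=\sum_eQ(q^e).
\]
An omitted argument is always $q$. Note that $\nu_i$ involves the copies held \emph{by} agent $i$, whereas $o_j$ involves the copies \emph{of} agent $j$. The Cauchy--Schwarz inequality gives $\|o\|^2\le S/2$. Lemma~\ref{lem:gen} and \eqref{relations} give
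\begin{equation}\label{LS}
\gen S=S(r)-2S=\sum_jA_j\|u_j\|^2-2\ip{u}{o}-S .
\end{equation}

For the rest of this section assume \eqref{cond}. Since $\delta^2\le v$, it implies $\delta<1$, and then $v<1$ and $\eta<1$. We begin with an estimate for a single edge.

\begin{lemma}\label{lem:edge}
For every array $q$,
\[
\sum_e\|b(q^e)\|^2\le\sum_e\|\nu(q^e)\|^2=2vS,\qquad -S\le D\le(1-\eta)S .
\]
\end{lemma}
\begin{proof}
Fix $e=\{i,j\}$. Write $\lambda=J_{ij}$, $\alpha=\alpha_{ij}$ and $\sigma=\|q_{ij}\|^2+\|q_{ji}\|^2$. Then $S(q^e)=\alpha\sigma$ and $\|\nu(q^e)\|^2=\lambda^2\sigma=2v\alpha\sigma$.

The blocks $i$ and $j$ of $b(q^e)$ are $\lambda(1-\alpha)q_{ij}$ and $\lambda(1-\alpha)q_{ji}$. Each other block $k$ is $-\alpha(J_{kj}q_{ij}+J_{ki}q_{ji})$. Using $2v\alpha=\lambda^2$,
\[
\|b(q^e)\|^2\le\big[\lambda^2(1-\alpha)^2+2\alpha^2(v-\lambda^2)\big]\sigma
=\lambda^2(1-\alpha-\alpha^2)\sigma\le(2v-\lambda^2)\alpha\sigma .
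\]
Also $|\ip{\nu(q^e)}{o(q^e)}|=2\alpha|\lambda\ip{q_{ij}}{q_{ji}}|\le|\lambda|\alpha\sigma$. Therefore
\[
-\alpha\sigma\le Q(q^e)\le\big(v+|\lambda|-\tfrac12\lambda^2\big)\alpha\sigma\le(1-\eta)\alpha\sigma,
\]
because $a\mapsto a-a^2/2$ increases on $[0,1]$. Now sum over $e$.
\end{proof}

We next build a Lyapunov function. Suppose that initially $\psi_j(y_j)$ and all $\psi_j(z_{ij})$ are finite. Define $\bar\psi_j$ by $d\bar\psi_j/d\tau=\psi_j(x_j)-\bar\psi_j$ and $\bar\psi_j(0)=\psi_j(y_j(0))$. Put
\[
\bar y:=y+o,\qquad H:=\sum_j\Big[(1-A_j)\bar\psi_j+\sum_i\alpha_{ij}\psi_j(z_{ij})\Big].
\]
Jensen's inequality gives $\bar\psi_j\ge\psi_j(y_j)$. Since $\bar y_j=(1-A_j)y_j+\sum_i\alpha_{ij}z_{ij}$, it also gives $H\ge\psi(\bar y)$. As $g\in\partial\psi(x)$, it follows that
\[
B:=H-\psi(x)-\ip{g}{\bar y-x}\ge0 .
\]
Our Lyapunov function is
\begin{equation}\label{V}
V:=H+\tfrac12\ip{\bar y}{M\bar y}-\tfrac12\ip{o}{Mo}+S+\tfrac12(Q-D).
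\end{equation}
If DJAM starts at $\theta^0$, then $q(0)=0$ and $V(0)=F(\theta^0)$.

\begin{lemma}\label{lem:V}
We have
\[
V\ge F(\bar y)+\tfrac18S,\qquad \gen V\le-B-\tfrac12\|u-b\|^2-\eta S .
\]
\end{lemma}
\begin{proof}
Substituting $\nu=b+Jo$ in \eqref{V} gives
\begin{equation}\label{V2}
V=H+\tfrac12\ip{\bar y}{M\bar y}+S-\tfrac12D+\tfrac14\|b-o\|^2-\tfrac34\|o\|^2 .
\end{equation}
The lower bound follows from $H\ge\psi(\bar y)$, $D\le S$ and $\|o\|^2\le S/2$.

We compute the drift term by term. Each $\psi_j(z_{ij})$ jumps to $\psi_j(x_j)$ at rate one, and $x-\bar y=u-o$. So
\[
\gen H=\psi(x)-H=-B+\ip{g}{u-o}.
\]
By Lemma~\ref{lem:gen}, $\gen o=-o$ and $\gen\bar y=u-o$. The processes $\bar y$ and $o$ have the same jumps, so the second-order terms cancel in
\[
\gen\big[\tfrac12\ip{\bar y}{M\bar y}-\tfrac12\ip{o}{Mo}\big]=\ip{M\bar y}{u-o}+\ip{o}{Mo}.
\]
By \eqref{relations}, $g+M\bar y=b-(u-o)$. The first three terms of \eqref{V} therefore have drift
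\begin{align*}
&-B+\ip{b}{u-o}-\|u-o\|^2+\ip{o}{Mo}\\
&\qquad=-B-\|u\|^2+\ip{b}{u}+2\ip{u}{o}-\ip{\nu}{o}.
\end{align*}
By \eqref{LS}, the fourth term has drift at most $\frac12\|u\|^2-2\ip uo-S$. The form $Q-D$ vanishes on arrays supported on one edge, so by Lemma~\ref{lem:gen} the last term has drift $D-Q$. Adding up,
\[
\gen V\le-B-\tfrac12\|u-b\|^2-(S-D),
\]
and Lemma~\ref{lem:edge} finishes the proof.
\end{proof}

We can now state the main result, in which $\|J\|$ is the spectral norm.

\begin{theorem}[DJAM converges under a sum-of-squares condition]\label{thm:main}
Assume \eqref{cond}, and let the edges be chosen independently and uniformly.
\begin{enumerate}
\item[(a)] For any initial copies, the following holds with probability one. All differences $\Theta_i^j(t)-\theta_j(t)$ tend to zero, and every cluster point of $\theta(t)$ is stationary. If $F$ is coercive, $\theta(t)$ is bounded. If, in addition, $F$ has finitely many stationary points, $\theta(t)$ converges to one of them.
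\item[(b)] If DJAM starts at $\theta^0$ and $\Delta:=F(\theta^0)-F^*$, then
\[
\sum_{t\ge0}\E\|G(t)\|_*^2\le\frac{2N(1+2\|J\|)^2}{\eta}\,\Delta .
\]
\item[(c)] In the setting of (b), suppose that for some $\mu>0$ we have $\|G\|_*^2\ge2\mu(F(\theta)-F^*)$ whenever $G\in\partial F(\theta)$. Then
\[
\E F(\theta(t))-F^*\le\frac N\gamma\Big(1-\frac\gamma N\Big)^t\Delta,\qquad
\gamma=\frac{c\,\eta\min\{\mu,1\}}{(1+\|J\|)^2},
\]
where $c>0$ is a universal constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Once every edge has been chosen, each $z_{ij}$ lies in the domain of $\psi_j$. By the strong Markov property we may assume that this holds at time zero. Take $y(0)=x(0)$, so that $V(0)$ is finite.

By Lemma~\ref{lem:V}, $V-F^*$ is a nonnegative supermartingale and $\E\int_0^\infty S\,d\tau<\infty$. In particular, $\E S\to0$ along some sequence of times $T\to\infty$. Integrating the first equality in \eqref{LS} up to these times gives $\E\int_0^\infty S(r)\,d\tau<\infty$. By \eqref{transfer}, $\sum_t\|r(t)\|^2$ is finite with probability one.

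So $r(t)\to0$. By continuity of the proximal map, every cluster point $\hat x$ of $x(t)$ satisfies $\hat x=\prox_\psi(J\hat x)$, that is, $0\in\partial F(\hat x)$.

The paths of $V$ are bounded with probability one. If $F$ is coercive, Lemma~\ref{lem:V} then bounds $\bar y$ and $q$, and hence $z$ and $x$. Since $x(t+1)-x(t)\to0$, the set of cluster points is connected. If it is finite, it is a single point.

(b) Lemma~\ref{lem:V} gives $\tn{u-b}^2\le2\Delta$ and $\E\int_0^\infty S\,d\tau\le\Delta/\eta$. Lemma~\ref{lem:gen}, together with Lemma~\ref{lem:edge} applied to $r$, gives
\begin{equation}\label{noise}
\gen\big(\|a\|^2-2vS\big)\le-2\|a\|^2+4vS\qquad\text{for }a=b\text{ and }a=\nu .
\end{equation}
Integrate up to times along which $\E S\to0$, and use $q(0)=0$. We find that $\tn b^2$ and $\tn\nu^2$ are at most $2v\Delta/\eta\le2\Delta/\eta$. Since $s=\nu-J(u-b)-Jb$,
\[
\tn s\le(1+2\|J\|)\sqrt{2\Delta/\eta}.
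\]
Now apply \eqref{transfer} with $\gamma=0$.

(c) Let $V':=V+\frac\eta{64}(\|b\|^2+\|\nu\|^2-4vS)$ and $X:=\|u\|^2+\|b\|^2+\|\nu\|^2+S$. By Lemma~\ref{lem:V} and \eqref{noise}, we have $V'\ge F^*$ and
\[
\gen V'\le-B-\tfrac12\|u-b\|^2-\tfrac\eta{32}\big(\|b\|^2+\|\nu\|^2\big)-\tfrac{7\eta}8S\le-B-c_1\eta X
\]
for a universal $c_1>0$. The definition of $B$ and the identity $s=g+Mx$ give
\[
H+\tfrac12\ip{\bar y}{M\bar y}=B+F(x)-\ip{s}{u-o}+\tfrac12\ip{u-o}{M(u-o)} .
\]
Insert this in \eqref{V2}. Use $F(x)-F^*\le\|s\|^2/(2\mu)$, $\|s\|\le\|\nu\|+\|J\|\|u\|$, $|D|\le S$ and $\|o\|^2\le S/2$. For a universal $C_1$, we obtain
\[
(V'-F^*)+(F(x)-F^*)\le B+\frac{C_1(1+\|J\|)^2}{\min\{\mu,1\}}\,X .
\]
With $c=\min\{1/2,c_1/C_1\}$, it follows that $\gen V'\le-\gamma(V'-F^*)-\gamma(F(x)-F^*)$. Dynkin's formula for $e^{\gamma\tau}(V'-F^*)$ yields
\[
\gamma\,\E\int_0^\infty e^{\gamma\tau}(F(x)-F^*)\,d\tau\le\Delta,
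\]
and \eqref{transfer} gives the claim.
\end{proof}

Part (c) applies whenever $F$ is strongly convex, and it then gives linear convergence of $\theta(t)$ in mean square.

%--------------------------------------%
\section{Proofs of divergence}

The sufficient condition $v\le1/2$ cannot be relaxed to $v\le1$. Two agents with $W_{12}=1$ and $f_1=f_2=0$ have $v=1$, and they exchange their two copies forever. That example has one strong edge. The next theorem shows that many weak edges also cause failure when their squares add up to a constant.

\begin{theorem}[The sum of squares must be bounded]\label{thm:lower}
Let each $f_i$ equal $\frac{m_i}2\|\cdot\|^2$ plus an affine function, and let $F$ be strongly convex with minimizer $\theta^*$. Suppose that
\[
v_{\min}:=\min_i\sum_jJ_{ij}^2\ge2+5\delta .
\]
If DJAM with uniform edges starts at any $\theta^0\ne\theta^*$, then $\E\|\theta(t)-\theta^*\|^2$ does not tend to zero.
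\end{theorem}

\begin{proof}
After translating and subtracting a constant, we have $\psi=0$ and $F(x)=\frac12\ip x{Mx}$ with $M\succ0$. In particular $\delta<1$. Also $x=h$, so $u=\nu-My$.

Suppose that $\E\|x(t)\|^2\to0$. Since
\[
\E\|z_{ij}(t+1)\|^2=(1-\tfrac1N)\,\E\|z_{ij}(t)\|^2+\tfrac1N\,\E\|x_j(t)\|^2,
\]
the second-moment matrix of $z(t)$ tends to zero. This matrix evolves by a fixed linear map, so it decays geometrically. Hence $z$, $x$ and $y$ decay exponentially in mean square in continuous time, and Dynkin's formula applies to their quadratic forms on $[0,\infty)$.

Let $\beta_e:=\nu(r^e)$. By Lemma~\ref{lem:gen} and $q(0)=0$,
\[
\rho^2:=\E\int_0^\infty2vS\,d\tau=\frac12\,\E\int_0^\infty\sum_e\|\beta_e\|^2d\tau .
\]
We compare $\rho$ with $\tn u$ in two ways.

First, let $\Gamma:=(I+M)^{-1}$. We have $\gen F(y)=\ip{My}{u}=\ip\nu u-\|u\|^2$. By Lemma~\ref{lem:gen} and $u=\nu-My$,
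\[
\gen\big[\tfrac12\ip\nu{\Gamma\nu}-\ip\nu{\Gamma My}\big]=-\ip\nu u+\tfrac12\sum_e\ip{\beta_e}{\Gamma\beta_e}.
\]
Adding and integrating,
\[
\tn u^2=F(y(0))+\frac12\,\E\int_0^\infty\sum_e\ip{\beta_e}{\Gamma\beta_e}\,d\tau .
\]
The vector $\beta_e$ is supported on the two ends of $e$, so $\ip{\beta_e}{\Gamma^{-1}\beta_e}\le(2+\delta)\|\beta_e\|^2$. By Cauchy--Schwarz, $\ip{\beta_e}{\Gamma\beta_e}\ge\|\beta_e\|^2/(2+\delta)$. Since $F(y(0))>0$, we conclude that $\rho<\sqrt{2+\delta}\,\tn u$.

Second, Lemma~\ref{lem:gen} gives
\[
\tn{2v\,o}^2=\frac12\,\E\int_0^\infty\sum_{i,j}J_{ij}^4\|r_{ij}\|^2d\tau\le\delta^2\rho^2 .
\]
Multiplying \eqref{LS} by $2v$ and integrating, we get $v_{\min}\tn u^2\le2\delta\rho\,\tn u+\rho^2$.

The two comparisons give $v_{\min}<2\delta\sqrt{2+\delta}+2+\delta<2+5\delta$, a contradiction.
\end{proof}

For instance, take the complete network on $d+1$ agents, with $W_{ij}=-1$ and $f_i=\frac{d+\kappa}2\|\cdot\|^2$, where $\kappa>1$. Then $J_{ij}=-1/\kappa$ and $F$ is strongly convex. DJAM converges in mean square if $\kappa\ge\sqrt d+\frac12$, and it fails if $2\kappa^2+5\kappa\le d$. The threshold for $\kappa$ thus has order $\sqrt d$. As $\delta\to0$, the best general bound on $v$ lies between $1$ and $2$. On the same problem, the synchronous Jacobi iteration $x\leftarrow Jx$ needs $\kappa>d$, although all its information is fresh.

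In~\cite{djam}, the edges may have any positive probabilities. That freedom is lost outside diagonal dominance.

\begin{theorem}[Uniform sampling cannot be dropped]\label{thm:nonuniform}
Suppose that, at each round, a uniformly random agent calls a uniformly random neighbor. For every $\epsilon>0$ there is a problem with nonnegative weights, $p=2$, $v<\epsilon$ and $F$ strongly convex, and a starting point from which $\E\,\theta(t)$ is unbounded.
\end{theorem}

\begin{proof}
Take a complete tripartite network with groups of sizes $n_1=77k$ and $n_2=n_3=k$. Let $\lambda=9/10$, and let $e_1,e_2,e_3\in\R^2$ be unit vectors with pairwise inner products $-1/2$. Edges between groups $a$ and $a'$ have weight $2\lambda/\sqrt{n_an_{a'}}$. For $i$ in group $a$, let $f_i$ equal $\frac{1-w_i}2\|\cdot\|^2$ on the line $\R e_a$ and $+\infty$ elsewhere. With $m_i=1-w_i$ we have $\kappa_i=1$ and $v=8\lambda^2/k$, which is below $\epsilon$ for large $k$.

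Represent each model and copy by its coordinate on its line. Then $x_i=\sum_jK_{ij}z_{ij}$ and $F(x)=\frac12\ip x{(I-K)x}$, where $K=-W/2$. The nonzero eigenvalues of $K$ are $\lambda,\lambda,-2\lambda$. So $F$ is strongly convex.

Edge $\{i,j\}$ has probability $\pi_{ij}=(1/d_i+1/d_j)/n$, where $d_i$ is the degree of $i$. This depends only on the two groups. Indexing by groups, $\pi_{12}=\pi_{13}=20\pi_{23}$. For $\sigma>0$, let $\Phi$ be the $3\times3$ matrix with zero diagonal and entries $\phi_{aa'}=\pi_{aa'}/(\pi_{aa'}+\sigma)$. Then
\[
\det(I+\lambda\Phi)=1-\lambda^2(2\phi_{12}^2+\phi_{23}^2)+2\lambda^3\phi_{12}^2\phi_{23}.
\]
At $\sigma=\pi_{23}$ this equals $0.7975-0.891\cdot\frac{400}{441}<0$, and it tends to $1$ as $\sigma\to\infty$. Fix $\sigma>0$ at which it vanishes, and a nonzero $X\in\R^3$ with $(I+\lambda\Phi)X=0$.

Set $\xi_i=X_a/\sqrt{n_a}$ for $i$ in group $a$. Indexing by agents again, we have $\xi_j=\sum_iK_{ij}\phi_{ij}\xi_i$. Consider
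\[
\Lambda(z):=\sum_{i,j}\frac{K_{ij}\,\xi_i\,z_{ij}}{\pi_{ij}+\sigma}.
\]
Its conditional expected change in one round is
\[
\sum_{i,j}K_{ij}\phi_{ij}\xi_i(x_j-z_{ij})
=\sum_j\xi_jx_j-\sum_{i,j}K_{ij}\phi_{ij}\xi_iz_{ij}
=\sum_{i,j}K_{ij}(1-\phi_{ij})\xi_iz_{ij}=\sigma\Lambda(z).
\]
So $\E\Lambda(z(t))=(1+\sigma)^t\Lambda(z(0))$.

The $3\times3$ matrix with zero diagonal and entries $1/(\pi_{aa'}+\sigma)$ has positive determinant, so it does not annihilate $X$. Hence some start $z_{ij}(0)=x_j^0$ has $\Lambda(z(0))\ne0$, and then $\E z(t)$ is unbounded. Each $\E z_{ij}(t)$ is a convex combination of $x_j^0$ and earlier values of $\E x_j$. So $\E x(t)$ is unbounded too.
\end{proof}

For large $k$, Theorem~\ref{thm:main}(c) shows that uniform edges solve this same problem at a linear rate. Uniform edges need no coordination: it suffices that agent $i$ wake up at a rate proportional to $d_i$ and call a uniformly random neighbor.

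%--------------------------------------%
\section{Proof of local convergence for nonnegative weights}

With nonnegative weights, the second-order condition at a minimizer itself limits the sum of squares felt by the linearized iteration. This leaves only a condition on single edges.

\begin{theorem}[Local minimizers attract when each edge is weak]\label{thm:local}
Let $W_{ij}\ge0$ and $\delta<1/12$, and let the edges be uniform. Let $\theta^*$ be a stationary point near which the losses are twice continuously differentiable, with $\nabla^2F(\theta^*)\succ0$. For every $\epsilon>0$, if each $\Theta_i^j(0)$ is close enough to $\theta_j^*$, then $\theta(t)\to\theta^*$ geometrically with probability at least $1-\epsilon$. For quadratic losses, $\theta(t)\to\theta^*$ geometrically in mean square from any initial copies.
\end{theorem}

\begin{proof}
The derivative of $\prox_{\psi_i}$ at the fixed point is $P_i=(I+\nabla^2\psi_i(x_i^*))^{-1}$. We have $0\prec P_i\preceq I$, and the Hessian condition reads $J\prec\diag(P_i^{-1})$. Linearize DJAM at the fixed point, and multiply the deviations of $x_j$ and $z_{ij}$ by $P_j^{-1/2}$. Keeping the same letters, we get
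\[
x_i=\sum_jK_{ij}z_{ij},\qquad K_{ij}=J_{ij}P_i^{1/2}P_j^{1/2}.
\]
The block matrix $K$ is symmetric, and $K\prec I$. Define $r,y,u,q$ as before, with $y(0)=x(0)$. Lemma~\ref{lem:gen} still holds.

\emph{Step 1: the squared couplings.}
On $n$-tuples of symmetric matrices, define $\Phi(X)_i=\sum_jK_{ij}X_jK_{ij}^T$. This map is self-adjoint for the Frobenius inner product and preserves positive semidefiniteness. Suppose that all $X_i\succeq0$, and put $Y_i=P_i^{1/2}X_iP_i^{1/2}$. Since $J_{ij}\ge0$ and $\tr(Y_iY_j)\ge0$,
\[
\ip X{\Phi(X)}=\sum_{i,j}J_{ij}^2\tr(Y_iY_j)\le\delta\sum_{i,j}J_{ij}\tr(Y_iY_j)
\le\delta\sum_i\tr(Y_iP_i^{-1}Y_i)\le\delta\|X\|_F^2 .
\]
The second inequality is the Hessian condition, applied to each column of the stacked matrices $Y_i$. The third uses $\tr(Y_iP_i^{-1}Y_i)=\tr(X_i^2P_i)$. For general $X$, splitting into positive and negative parts gives $|\ip X{\Phi(X)}|\le\ip{|X|}{\Phi(|X|)}$. So $\Phi$ has norm at most $\delta$.

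\emph{Step 2: the linearized iteration.}
Let $\beta_e$ be the jump of $x$ when $e=\{i,j\}$ rings. Its only nonzero blocks are $K_{ij}r_{ij}$ and $K_{ji}r_{ji}$. We have $dx=(K-I)x\,d\tau+d\mathcal M$, where the martingale $\mathcal M$ has covariance rate $\sum_e\beta_e\beta_e^T$. Hence $u=u^0+u^1$, where $u^0$ is deterministic and decays exponentially, and
\[
u^1(\tau)=\int_0^\tau k(\tau-\tau')\,d\mathcal M(\tau').
\]
The kernel $k$ has Laplace transform $\frac{\zeta}{\zeta+1}\big((\zeta+1)I-K\big)^{-1}$. It is diagonal in an orthonormal eigenbasis of $K$, with entries $k_a$. On the imaginary axis, the transform of $k_a$ has modulus at most $1/|\zeta+1|$. So $\int_0^\infty k_a^2\le1/2$ by Plancherel's theorem.

Fix $T<\infty$ and put
\[
U=\E\int_0^Tu^1(u^1)^Td\tau,\qquad
\Sigma=\E\int_0^T\sum_e\beta_e\beta_e^T\,d\tau,\qquad
R_{ij}=\E\int_0^Tr_{ij}r_{ij}^T\,d\tau .
\]
The It\^o isometry gives $0\preceq U\preceq\int_0^\infty k\Sigma k\,d\tau$. In the eigenbasis, the last operation multiplies entry $(a,a')$ of $\Sigma$ by $\int k_ak_{a'}$, which has modulus at most $1/2$. The Frobenius norm is monotone on positive semidefinite matrices, so
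\begin{equation}\label{U}
\|U\|_F\le\tfrac12\|\Sigma\|_F .
\end{equation}

Let $\tn\cdot_T$ be the norm $\tn\cdot$ restricted to $[0,T]$, and let $C$ denote constants independent of $T$. For a unit vector $\omega\in\R^p$, Lemma~\ref{lem:gen} gives $2\tn{\omega^Tq_{ij}}_T^2\le\tn{\omega^Tr_{ij}}_T^2+C$. With $r_{ij}=u_j-q_{ij}$ and the triangle inequality, this yields
\[
\tn{\omega^Tr_{ij}}_T\le(2+\sqrt2)\,\tn{\omega^Tu_j^1}_T+C .
\]
Since $(2+\sqrt2)^2<12$, we get $R_{ij}\preceq12U_{jj}+CI$. Each $\beta_e$ has at most two nonzero blocks, so
\[
\Sigma\preceq2\diag\Big(\sum_jK_{ij}R_{ij}K_{ij}^T\Big)\preceq24\diag\Phi(U_{11},\dots,U_{nn})+CI .
\]
By \eqref{U} and Step 1, $\|U\|_F\le12\delta\|U\|_F+C$. Thus $U$ and all $R_{ij}$ are bounded as $T\to\infty$, and $\tn r<\infty$.

The linear map $z\mapsto r$ is injective, because $r=0$ forces $x=Kx$, then $x=0$, and then $z=0$. By \eqref{transfer}, $Z(z):=\sum_{t\ge0}\E[\|z(t)\|^2\mid z(0)=z]$ is therefore a finite, positive definite quadratic form. It satisfies $\E Z(z(1))=Z(z)-\|z\|^2$. This proves the claim for quadratic losses, for which the linearization is exact.

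\emph{Step 3: the nonlinear iteration.}
Each of the $N$ update maps differs from its linearization by a term that is negligible relative to $\|z\|$ as $z\to0$. So there are $Z_0>0$ and $\lambda\in(0,1)$ such that $\E Z(z(1))\le\lambda Z(z)$ whenever $Z(z)\le Z_0$. Stop the process $\lambda^{-t}Z(z(t))$ when $Z$ first exceeds $Z_0$. The stopped process is a nonnegative supermartingale, so stopping has probability at most $Z(z(0))/Z_0$. On almost every other path, $\lambda^{-t}Z(z(t))$ is bounded.
\end{proof}

%--------------------------------------%
\section{Field estimation example}

\noindent\textbf{Setup.}
We return to the application in~\cite{djam}, where sensors estimate a smooth Gaussian field and a Huber penalty limits the effect of outliers. Suppose instead that the noise is Cauchy with scale $c$, and that sensor $i$ reads $a_i$. On a $d$-regular network with edge weight $\sigma>0$ and on-site precision $\sigma_0>0$, maximum a posteriori estimation is problem~\eqref{prob} with
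\[
f_i(\theta_i)=\log\Big(1+\frac{(a_i-\theta_i)^2}{c^2}\Big)+\frac{\sigma_0}2\theta_i^2 .
\]
The smallest second derivative of the logarithmic term is $-\ell$, where $\ell=1/(4c^2)$. So $m_i=\sigma_0-\ell$, and more accurate sensors make the problem less convex. The objective is coercive.

\vspace*{2ex}
\noindent\textbf{Results.}
Each agent's subproblem is strongly convex exactly when $\ell<\sigma_0+\sigma d$. The theorem of~\cite{djam} covers $\ell<\sigma_0$, a range that does not grow with the number of neighbors. By Theorem~\ref{thm:main} and \eqref{regular}, DJAM with uniform edges approaches the set of stationary points with probability one, from any initial copies, whenever
\[
\ell\le\sigma_0+\sigma\big(d-\sqrt d-\tfrac12\big).
\]
By Theorem~\ref{thm:local}, every nondegenerate mode of the posterior is locally attracting whenever $\ell<\sigma_0+\sigma(d-12)$.

%--------------------------------------%
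\end{document}
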